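# Cross-Domain Policy Optimization via Local Hybrid Critics: Minimax-Optimal Transfer from One Bellman Equation

Claude

*Autonomous unpublished manuscript*

## Abstract

Cross-domain reinforcement learning (CDRL) reuses a source critic in a target domain with different states and actions. Chen et al. (2026) bound the sub-optimality of their method, QAvatar, by a weighted average of a source and a target Bellman error. Their bound has two limitations: (i) the source critic must be consistent with every policy iterate, which even a perfect source need not be; (ii) the bound never falls below the smaller of the two global errors. We remove both under the same coverage assumption. Our measure of transferability involves only the Bellman optimality equation, and our hybrid critic has a separate weight at each state-action pair. The resulting guarantee takes the minimum of the source and target errors *inside* the norm. With a perfect source under an unknown mapping, the number of states enters only through a $1/n$ term. With an arbitrary source, the guarantee retains the minimax rate of learning from scratch. We prove that every term is necessary up to logarithmic factors, even for learners that explore adaptively.

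## 1 Introduction

A CDRL agent holds a critic $Q_{\rm src}$ trained in a source domain. It looks for mappings $\phi,\psi$ such that $Q_{\rm src}(\phi(s),\psi(a))$ is useful in a target domain, and it does not know whether such mappings exist.

Chen et al. (2026) approach this problem with QAvatar, which runs natural policy gradient (NPG) on a mixture of a mapped source critic and a target critic. With effective horizon $H$, $A$ actions and coverage $C_{\pi^*}$, their main result (their Proposition 3) is

$$
\frac1T\sum_{t=1}^T\big(J^*-J(\pi^{(t)})\big)\le \frac{H^2(\log A+1)}{\sqrt T}+\frac{2C_{\pi^*}H^3}{\mu_{\min}}\,\bar\epsilon, \tag{1}
$$

$$
\bar\epsilon:=\frac1T\sum_{t=1}^T\Big(\alpha(t)\|\epsilon^{(t)}_{\rm cd}\|_{d^{\pi^{(t)}}}+(1-\alpha(t))\|\epsilon^{(t)}_{\rm td}\|_{d^{\pi^{(t)}}}\Big).
$$

Here $\epsilon_{\rm cd}^{(t)}$ and $\epsilon_{\rm td}^{(t)}$ are the Bellman errors of the two critics under $\pi^{(t)}$, and $\mu_{\min}$ is the smallest initial probability. Remark 1 explains the power of $H$ in the first term.

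Two limitations of (1) remain however its constants are sharpened.

- *Consistency is required under every iterate.* If the mapped critic equals $Q^*$, its Bellman error under $\pi$ is exactly $(J^*-J(\pi))/H$. With $\alpha\equiv1$, (1) then bounds the sub-optimality by a larger multiple of itself.
- *The weight is global.* A source that is exact on most of the domain and wrong on the rest is trusted or distrusted as a whole.

This leads to the following question.

> *How much can be gained from a source critic that, under an unknown mapping, satisfies the target's optimality equation on an unknown part of the domain?*

We determine the minimax answer up to logarithmic factors. Our contributions are as follows.

1. We introduce a policy-free transfer error. It vanishes for a perfect source. For the average critic of any QAvatar run, it is at most twice the right side of (1) (Proposition 1).
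2. We give an algorithm whose bound uses the pointwise minimum of the source and target errors and has no factor $1/\mu_{\min}$ (Proposition 2). If a class $\mathcal F$ of mapped critics contains $Q^*$ and the target has $S$ states, it finds an $\varepsilon$-optimal policy from
$$\tilde O\Big(\frac{C_{\pi^*}H^2\log|\mathcal F|}{\varepsilon^2}+\frac{C_{\pi^*}HS}{\varepsilon}\Big)$$
transitions. Chen et al. state $\tilde O\big(C_{\pi^*}^2H^{10}\log|\mathcal F|/(\mu_{\min}^2\varepsilon^4)\big)$ under exact consistency at every iterate. The optimal rate without a source is $\tilde\Theta(C_{\pi^*}H^2S/\varepsilon^2)$.
3. We prove a matching lower bound for adaptive learners (Proposition 3).

## 2 Related Work

**Policy optimization with inexact critics.** The coefficient of $\bar\epsilon$ in (1) can already be reduced to $O(HC_{\pi^*})$ by a known performance decomposition (see, e.g., Cheng et al., 2022), and we do not claim that reduction as new. Faster NPG rates are also known (Yuan et al., 2023; Alfano et al., 2023). These analyses still need an accurate critic for each iterate.

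**Learning from optimal value functions.** Under coverage of one optimal policy, Li et al. (2024) settle the tabular rate, in which $S$ multiplies $\varepsilon^{-2}$. Realizability of $Q^*$ does not by itself remove the dependence on $S$ offline (Foster et al., 2022). Under partial coverage, adding Bellman completeness does not remove it either (Liu et al., 2026). Li (2026) proves hardness for realizable policy classes with resets. Guarantees free of $S$ use further assumptions, such as pushforward coverage (Xie and Jiang, 2021), or an action gap and a density-ratio class (Chen and Jiang, 2022). We make none of these assumptions. To our knowledge, no earlier result in this setting confines $S$ to a sharp $1/\varepsilon$ term.

**Transfer and advice in tabular domains.** Golowich and Moitra (2022) use one prediction of $Q^*$ to improve gap-dependent regret. Feng et al. (2019) and Qu et al. (2024) transfer a source model or source data over a shared state space. We have only a critic and an unknown mapping.

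**Techniques we borrow.**

- Linear programs with bounded density ratios appear in Zhan et al. (2022) and Ozdaglar et al. (2023).
- Our weights perform soft thresholding (Donoho and Johnstone, 1994), and our selection score is doubly robust (Jiang and Li, 2016; Kallus and Uehara, 2022).
- We use total-variance arguments (Azar et al., 2013) and reference value functions (Sidford et al., 2018).
- Proposition 1 adapts the error averaging of Azar et al. (2012) and Vieillard et al. (2020).
- The convex function in Lemma 5 is in the spirit of the Bellman-function method of Nazarov et al. (1999).

## 3 Preliminaries

The target is a finite MDP $(\mathcal S,\mathcal A,P,r,\gamma,\mu)$ with $S$ states and $A\ge2$ actions. Put $\mathcal X=\mathcal S\times\mathcal A$ and $H=1/(1-\gamma)$. The reward function is $r:\mathcal X\to[0,1]$.

As in Chen et al. (2026), the first state-action pair is drawn from $\mu$. The objective is $J(\pi)=\mathbb E_\mu Q^\pi$, which is the quantity $V^\pi(\mu)$ in their proofs. Let $d^\pi$ be the normalized discounted occupancy measure. Fix a deterministic policy $\pi^*$ that is optimal at every state, with values $V^*,Q^*,J^*$.

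**Assumption 1.** $\mu(x)>0$ for all $x\in\mathcal X$.

**Coverage.** Chen et al. use $C_{\pi^*}=\sup_\pi\|d^{\pi^*}/d^\pi\|_\infty$. Every policy satisfies $d^\pi\ge\mu/H$, with equality at $(s,a)$ if $\pi(a|s)=0$. Therefore

$$
C_{\pi^*}=H\|d^{\pi^*}/\mu\|_\infty\ge H. \tag{2}
$$

The learner is given a number $C\ge C_{\pi^*}$; Remark 2 removes this input. It does not know $P$, $r$ or $\mu$.

**Inter-domain mappings.** Mappings $(\phi,\psi)$ define the critic $f(s,a)=Q_{\rm src}(\phi(s),\psi(a))$. Let $\mathcal F$ be any finite class of critics $f:\mathcal X\to[0,H]$, such as the mapped critics of one or several sources. We always include the zero function in $\mathcal F$.

**Notation.** For $W:\mathcal S\to\mathbb R$, let $PW(x)$ and $\operatorname{Var}W(x)$ be its mean and variance under $P(\cdot|x)$. Write $\|g\|_d=\mathbb E_d|g|$. For a critic $f$, let $V_f(s)=\max_af(s,a)$, let $\pi_f$ be a greedy policy, and put

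$$
\mathcal Tf=r+\gamma PV_f,\qquad \mathcal T^\pi f=r+\gamma P f(\cdot,\pi),\qquad e_f=\mathcal Tf-f .
$$

Telescoping gives the standard identity

$$
J(\pi)-\mathbb E_\mu f=H\,\mathbb E_{d^\pi}[\mathcal T^\pi f-f]. \tag{3}
$$

The symbols $\lesssim$ and $O$ hide only absolute constants.

## 4 Methodology

We first define our measure of transferability and compare it with (1). We then describe the algorithm and state the upper and lower bounds.

### 4.1 Policy-Free Bellman Consistency

Since $Q^*\ge\mathcal T^\pi Q^*$, identity (3) gives $\|Q^*-\mathcal T^\pi Q^*\|_{d^\pi}=(J^*-J(\pi))/H$. Consistency under the iterates therefore charges a perfect source for the learner's own mistakes. We use the residual $e_f$ instead.

**Definition 1 (Capped norm).** For $g:\mathcal X\to\mathbb R$, let

$$
\|g\|_C:=\max\Big\{\sum_xq(x)|g(x)|:\ 0\le q\le C\mu,\ \sum_xq(x)\le H\Big\}.
$$

For every policy $\pi$,

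$$
\|g\|_C\le H\|g\|_\infty,\qquad \|g\|_C\le C\|g\|_\mu\le HC\|g\|_{d^\pi}. \tag{4}
$$

**Definition 2 (Transfer error).** $\ \delta_f:=\|e_f\|_C+\big(\mathbb E_\mu\mathcal Tf-J^*\big)_+$.

The second summand measures how much value $f$ promises beyond what is attainable.

Recall that QAvatar starts from the uniform policy and sets $\pi^{(t+1)}\propto\pi^{(t)}\exp(\eta f^{(t)})$, where $\eta=1/(H\sqrt T)$ and

$$
f^{(t)}=(1-\alpha(t))Q^{(t)}_{\rm tar}+\alpha(t)Q_{\rm src}(\phi^{(t)},\psi^{(t)}).
$$

**Proposition 1.** *Every critic satisfies $\delta_f\le2HC\|e_f\|_{d^{\pi_f}}$, and in particular $\delta_{Q^*}=0$. For any run of QAvatar with critics in $[0,H]$, the average $\bar f=\frac1T\sum_tf^{(t)}$ satisfies*

$$
\delta_{\bar f}\le\frac{2H^2(\log A+1)}{\sqrt T}+2HC\,\bar\epsilon .
$$

The proof is in Appendix B.2. Thus consistency along the iterates produces a critic with small transfer error.

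**Remark 1.** Chen et al. print the first term of (1) with $H$ in place of $H^2$. The additional factor comes from the performance difference lemma and cannot be dropped. With one state, rewards $0$ and $1$, exact critics and $T=H^2$, every iterate loses at least $\gamma H/(1+e)$.

### 4.2 The Local Hybrid Planning Algorithm

Add an auxiliary start pair $x_0$ with $P(\cdot|x_0)=\sum_x\mu(x)P(\cdot|x)$ and $r(x_0)=0$. Let $\mathcal X_0=\mathcal X\cup\{x_0\}$, and let $\langle\cdot,\cdot\rangle$ denote the usual inner product.

A *batch* consists of $n$ independent transitions from $\mu$, together with $n$ more whose next states serve as samples at $x_0$. We draw two batches, for $4n$ transitions in total. Their counts are $n_x,n_x'$ and their empirical kernels are $\hat P,\hat P'$, defined arbitrarily at unseen pairs. For a failure probability $\zeta\in(0,1)$, set

$$
\iota=\log(40nSA/\zeta),\qquad \kappa=4C/n,\qquad \mathcal K=\{x\in\mathcal X:n_x\ge18\iota\}.
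$$

The algorithm has three components.

**Local hybrid critic.** For $x\in\mathcal K$, let $\hat v_f(x)$ be the unbiased sample variance of $V_f(s')$ at $x$ in the first batch. Put $\hat{\mathcal T}f=r+\gamma\hat PV_f$ and $\hat b_f(x)=\sqrt{2\hat v_f(x)\iota/n_x}+3H\iota/n_x$. Define

$$
\alpha_f(x)=\min\Big\{1,\frac{\hat b_f(x)}{|f(x)-\hat{\mathcal T}f(x)|}\Big\},\qquad
\tilde f=\alpha_ff+(1-\alpha_f)\hat{\mathcal T}f . \tag{5}
$$

Equivalently, $\tilde f(x)$ is the projection of $f(x)$ onto the interval $\hat{\mathcal T}f(x)\pm\hat b_f(x)$.

**Planning over covered flows.** Let $\mathcal P$ be the set of $q:\mathcal X_0\to[0,\infty)$ with $q(x_0)=1$ and $q=0$ on $\mathcal X\setminus\mathcal K$ that satisfy, for all $x\in\mathcal K$ and $s\in\mathcal S$,

$$
q(x)\le\kappa n_x,\qquad \sum_{y\in\mathcal K}\frac{q(y)}{n_y}\le\kappa S,\qquad \sum_aq(s,a)\le m_q(s):=\gamma\sum_{y\in\mathcal X_0}q(y)\hat P(s|y). \tag{6}
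$$

For each critic we solve the linear program

$$
q_f\in\arg\max_{q\in\mathcal P}\ \sum_{x\in\mathcal K}q(x)\big(\tilde f-\gamma\hat PV_f\big)(x). \tag{7}
$$

A flow $q$ defines the sub-stochastic policy $\beta_q(a|s)=q(s,a)/m_q(s)$, with $0/0=0$. Write $(\beta_qg)(s)=\sum_a\beta_q(a|s)g(s,a)$. Let $\pi_q$ be any stationary policy with $\pi_q\ge\beta_q$.

**Selecting the mapping.** Let $\hat V_q$ solve $\hat V_q=\beta_q(r+\gamma\hat P\hat V_q)$. The second batch supplies the score

$$
\hat G(q)=\langle q,r\rangle+\gamma\langle q,(\hat P'-\hat P)\hat V_q\rangle . \tag{8}
$$

> **Algorithm 1 (Local Hybrid Planning).**
> 1. Draw two batches.
> 2. For each $f\in\mathcal F$, compute $\tilde f$ by (5) and $q_f$ by (7).
> 3. Choose $\hat f\in\arg\max_{f\in\mathcal F}\hat G(q_f)$.
> 4. Return $\hat\pi=\pi_{q_{\hat f}}$.

### 4.3 Theoretical Justification of Local Hybrid Planning

**Definition 3 (Local hybrid error).** Let

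$$
b_f(x):=\sqrt{\frac{\iota\operatorname{Var}V_f(x)}{n\mu(x)}},\qquad u_f:=\big\|\min\{|e_f|,b_f\}\big\|_C .
$$

At a pair $x$, the source's Bellman error is $|e_f(x)|$, and $b_f(x)$ is the statistical error of a backup computed from target data. Clearly $u_f\le\delta_f$.

Our main result follows, and its proof is in Appendix B.1.

**Proposition 2 (Sub-optimality).** *Let $\Lambda=CHS\iota/n$ and $L=\min\{\log(8|\mathcal F|/\zeta),\,S\iota\}$. Under Assumption 1, with probability at least $1-\zeta$, Algorithm 1 satisfies*

$$
J^*-J(\hat\pi)\ \lesssim\ \min_{f\in\mathcal F}\Big\{\underbrace{u_f}_{(a)}+\underbrace{\sqrt{\delta_f\Lambda}}_{(b)}\Big\}+\underbrace{\Lambda}_{(c)}+\underbrace{H\sqrt{CL/n}}_{(d)} . \tag{9}
$$

Term (a) is the part of the source error that the data cannot detect. Term (b) is the cost of propagating the corrections. Term (c) is the cost of staying where the data are informative, and term (d) is the cost of choosing the mapping.

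**Key implications of Proposition 2.**

1. *No negative transfer.* The zero critic has $u_0=0$ and $\delta_0\le H$. So for every source the sub-optimality is $O(\sqrt{H\Lambda})=\tilde O(\sqrt{CH^2S/n})$. By (2), this is the from-scratch rate of Li et al. (2024).

2. *A perfect source squares the relative error.* If $Q^*\in\mathcal F$, terms (a) and (b) vanish. Apart from (d), the error divided by $H$ falls from $\sqrt{\Lambda/H}$ to $\Lambda/H$. This gives the sample complexity in Section 1.

3. *The guarantee (1) is recovered with a smaller coefficient.* Add the average critic $\bar f$ of an independent QAvatar run to $\mathcal F$. Propositions 1 and 2 give
$$
J^*-J(\hat\pi)\lesssim \frac{H^2(\log A+1)}{\sqrt T}+HC\,\bar\epsilon+\Lambda+H\sqrt{CL/n}.
$$
The last two terms do not appear in (1), which takes the critics' errors as given. For fitting the mappings from $n$ samples, Chen et al. pay order $C_{\pi^*}H^4\mu_{\min}^{-1}\sqrt{\log(|\mathcal F|/\zeta)/n}$. With $C=C_{\pi^*}$, this dominates both terms up to logarithms, because $\mu_{\min}^{-1}\ge SA$.

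4. *The hybrid improves on both global errors.* Let $A,H,C$ be constants, let $\mu$ be uniform, and let $|\mathcal F|$ be polynomial in $S$. Put $\tau=\sqrt{S/n}$. Suppose $e_f$ is of order one on a set of $d^{\pi_f}$-measure $p$ and is zero elsewhere. The global source and target errors are of order $p$ and $\tau$, whereas (9) is $\tilde O(\sqrt p\,\tau+\tau^2+n^{-1/2})$. For $1/S\le p=\tau\le1$, this is $\tilde O(\tau^{3/2})$.

**Remark 2 (Unknown coverage).** Run Algorithm 1 with $C=1,2,4,\dots,2^{\lceil\log_2n\rceil}$. Evaluate each output with $\lceil n/H\rceil$ rollouts of geometric length, and keep the best. By Hoeffding's inequality this adds $O(H\sqrt{H\iota/n})$, which is within a logarithmic factor of (d) by (2). If $C_{\pi^*}>n$, the bound (9) is trivial.

### 4.4 Minimax Optimality

An *adaptive learner* takes $n$ steps in the target and then outputs a stationary policy. Before any step it may restart from a pair drawn from $\mu$, observe that pair, and replace its action.

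**Proposition 3 (Lower bound).** *Let $A\ge3$ and $H\ge2$, and let $1\le\ell\le H$ be an integer. Put $M=A^{\ell-1}$, $S=3M+3$ and $C=4AH$. Suppose*

$$
\Lambda_0:=H^2MA/n\le H,\qquad 0\le u\le\delta\le H,\qquad L_0\ge\ell\log A .
$$

*For every adaptive learner there is an instance with the following properties. It has at most $S$ states, satisfies Assumption 1 and has $C_{\pi^*}\le C$. It has at most $e^{L_0}$ mapped critics, one of which satisfies $u_f\le u$ and $\delta_f\le\delta$. On this instance,*

$$
\mathbb E[J^*-J(\hat\pi)]\gtrsim\min\Big\{\sqrt{H\Lambda_0},\ \ u+\sqrt{\delta\Lambda_0}+\Lambda_0+H\sqrt{\frac{CL_0}{n\log A}}\Big\}.
$$

The proof is in Appendix B.3. Since $\Lambda_0$ is of order $CHS/n$, this matches (9) up to logarithmic factors, including all powers of $H$ and $C$. The proof also shows that the coefficient $HC$ on the Bellman error $\|e_f\|_{d^{\pi_f}}$ is optimal.

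## 5 Concluding Remarks

A source critic needs to be consistent with only one Bellman equation, and it remains useful when that consistency holds only in places. Local weights attain the minimax benefit without knowing the mapping or where the source is correct.

The work has three limitations. The algorithm is tabular and solves one linear program per candidate critic. The lower bound is proved for $C=4AH$ and for horizons at least logarithmic in $S$. Finally, our results are theoretical, and we have not evaluated a deep RL version.

# Appendices

## A Supporting Lemmas

**Conventions.** In Appendices A and B.1 we divide all rewards, critics and values by $H$. Thus $r\in[0,1-\gamma]$ and values lie in $[0,1]$. Functions defined only on $\mathcal X$ are set to zero at $x_0$. Put $\xi=c_0\kappa S\iota$, where $c_0\ge1$ is an absolute constant fixed in Lemma 1.

**Counts.** By Bernstein's inequality, with probability at least $1-\zeta/8$, both counts of every $x\in\mathcal X$ are within $n\mu(x)/4+3\iota$ of $n\mu(x)$. On this event,

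$$
n_x,n_x'\in\big[\tfrac12n\mu(x),\tfrac32n\mu(x)\big]\ \ (x\in\mathcal K),\qquad n\mu(x)<28\iota\ \ (x\in\mathcal X\setminus\mathcal K). \tag{10}
$$

Summing the last constraint of (6) shows that every $q\in\mathcal P$ has mass at most $\gamma H$ on $\mathcal X$. By (10), it also satisfies $q\le6C\mu$ there. Hence $\langle q,|g|\rangle\le6\|g\|_C$ for all $g:\mathcal X\to\mathbb R$.

**Values of flows.** For $q\in\mathcal P$, let $V_q$ solve $V_q=\beta_q(r+\gamma PV_q)$, and define

$$
G(q)=\gamma PV_q(x_0),\qquad \mathcal E(q)=\gamma PV^*(x_0)-G(q).
$$

Rewards are nonnegative, so $0\le V_q\le V^{\pi_q}\le V^*$. Therefore $J^*-J(\pi_q)\le\mathcal E(q)$. The definitions also give

$$
\langle m_q,W\rangle=\gamma\langle q,\hat PW\rangle,\qquad \langle m_q,\beta_qg\rangle=\langle q,g\rangle-g(x_0). \tag{11}
$$

Consequently,

$$
\langle m_q,W-\gamma\beta_qPW\rangle=\gamma PW(x_0)+\gamma\langle q,(\hat P-P)W\rangle . \tag{12}
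$$

Taking $W=V_q$ yields

$$
G(q)=\langle q,r\rangle+\gamma\langle q,(P-\hat P)V_q\rangle . \tag{13}
$$

Call $q$ *admissible* if $q(x)=\kappa n_xw_x$ for some $w\in[0,1]^{\mathcal X_0}$ with $\sum_xw_x\le2S$. Every $q\in\mathcal P$ is admissible.

**Lemma 1 (Uniform deviation).** *With probability at least $1-\zeta/8$, for all admissible $q$, all $W:\mathcal S\to[-1,1]$ and all $\lambda:\mathcal X_0\to[0,1]$,*

$$
\langle q,\lambda|(\hat P-P)W|\rangle\le\langle q,\lambda^2\operatorname{Var}W\rangle+\xi .
$$

*Proof.* Condition on the counts. For fixed $W$ and a signed $\lambda:\mathcal X_0\to[-1,1]$, let

$$
Z=\sum_xn_x\big[\lambda(\hat P-P)W-\lambda^2\operatorname{Var}W\big](x).
$$

The inequality $e^y\le1+y+y^2$ for $|y|\le1$ gives $\mathbb Ee^{Z/2}\le1$.

Restrict $W$ and $\lambda$ to values in $n^{-1}\mathbb Z$, and let $\lambda$ have at most $2S$ nonzero entries. There are at most $(2n+1)^{3S}(SA+1)^{2S}$ such choices. A union bound gives $Z\lesssim S\iota$ for all of them with probability at least $1-\zeta/8$. Rounding changes each bracket by $O(1/n)$, and $\sum_xn_x=2n$. So the bound extends to all $W$ and all $2S$-sparse $\lambda$.

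Choosing the signs of $\lambda$ proves the claim, for $c_0$ large enough, when $w$ is a $0/1$ vector with at most $2S$ ones. The claim is linear in $w$, and these vectors are the vertices of the set of allowed $w$. ∎

From now on we work on the event of Lemma 1 and (10). Write

$$
\Sigma_q(W)=\gamma\langle q,\operatorname{Var}W\rangle,\qquad \operatorname{Dev}_q(W)=\gamma\langle q,|(\hat P-P)W|\rangle .
$$

For every number $\lambda\in(0,1]$, Lemma 1 gives

$$
\operatorname{Dev}_q(W)\le\lambda\Sigma_q(W)+\xi/\lambda . \tag{14}
$$

**Lemma 2 (Total variance).** *Let $q\in\mathcal P$, $W:\mathcal S\to[-1,1]$ and $c:\mathcal X\to[0,\infty)$ satisfy $W\ge\beta_q(\gamma PW-c)$. Then*

$$
\Sigma_q(W)\le8\gamma PW(x_0)+16\langle q,c\rangle+96\xi .
$$

*Proof.* Let $h=W-\gamma\beta_qPW$. By Jensen's inequality,

$$
W^2\le(W-h)^2+2Wh\le\gamma\beta_q\big[(PW)^2\big]+2|h| . \tag{15}
$$

Pairing with $m_q$ and using (11) gives

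$$
\Sigma_q(W)\le\operatorname{Dev}_q(W^2)+2\langle m_q,|h|\rangle .
$$

Since $\operatorname{Var}(W^2)\le4\operatorname{Var}W$, inequality (14) with $\lambda=1/8$ yields $\Sigma_q(W)\le4\langle m_q,|h|\rangle+16\xi$.

The hypothesis gives $|h|\le h+2\beta_qc$. By (12), and (14) with $\lambda=1/8$,

$$
\langle m_q,|h|\rangle\le\gamma PW(x_0)+\tfrac18\Sigma_q(W)+8\xi+2\langle q,c\rangle .
$$

Substitute this into the previous bound and rearrange. ∎

**Lemma 3 (A good feasible flow).** *Some $q^\dagger\in\mathcal P$ has $\mathcal E(q^\dagger)\lesssim\xi$.*

*Proof.* In this proof, redefine $\hat P$ to equal $P$ on $\mathcal X\setminus\mathcal K$. This does not affect $\mathcal P$. Put $x_s=(s,\pi^*(s))$ and $\operatorname{cap}(s)=\kappa n_{x_s}\mathbf 1\{x_s\in\mathcal K\}$.

Let $q$ be supported on $x_0$ and the pairs $x_s$, with $q(x_0)=1$ and

$$
q(x_s)=\min\{\operatorname{cap}(s),m_q(s)\}.
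$$

The right side is a $\gamma$-contraction in $\ell_1$, so a solution exists. It lies in $\mathcal P$. Let $k(s)=m_q(s)-q(x_s)$ be the discarded mass.

*Step 1: little mass is discarded.* Let $B=\{s:k(s)>0\}$. Define $U:\mathcal S\to[0,1]$ by $U=1$ on $B$ and $U(s)=\gamma\hat PU(x_s)$ off $B$. Then $y(s):=U(s)-\gamma\hat PU(x_s)$ lies in $[0,1]$ and vanishes off $B$. On $B$ we have $q(x_s)=\operatorname{cap}(s)$. By (11),

$$
\sum_sk(s)=\langle k,U\rangle=\gamma\hat PU(x_0)-\langle\operatorname{cap},y\rangle . \tag{16}
$$

Let $q^*$ be the true flow of $\pi^*$, so that $q^*(x_0)=1$ and $q^*=Hd^{\pi^*}-\mu$ on $\mathcal X$. It is supported on $x_0$ and the pairs $x_s$, and

$$
m^*(s):=q^*(x_s)=\gamma\sum_xq^*(x)P(s|x).
$$

By (2) and (10), $2m^*(s)\le\operatorname{cap}(s)$ whenever $x_s\in\mathcal K$. So the restriction of $q^*$ to $\mathcal K\cup\{x_0\}$ is admissible. Since $\hat P=P$ elsewhere, (14) holds for $q^*$.

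Put $h(s)=U(s)-\gamma PU(x_s)=y(s)+\gamma(\hat P-P)U(x_s)$. The flow equation gives $\langle m^*,h\rangle=\gamma PU(x_0)$, and hence

$$
\gamma\hat PU(x_0)\le\langle m^*,y\rangle+\operatorname{Dev}_{q^*}(U).
$$

Next apply (15) to $U$, with $\pi^*$ in place of $\beta_q$, and pair it with $m^*$. This gives

$$
\Sigma_{q^*}(U)\le2\langle m^*,|h|\rangle\le2\langle m^*,y\rangle+2\operatorname{Dev}_{q^*}(U).
$$

Inequality (14) with $\lambda=1/4$ now implies $\operatorname{Dev}_{q^*}(U)\le\langle m^*,y\rangle+8\xi$. Returning to (16) and using (10),

$$
\sum_sk(s)\le\langle2m^*-\operatorname{cap},y\rangle+8\xi\le2C\sum_{s:\,x_s\notin\mathcal K}\mu(x_s)+8\xi\lesssim\xi .
$$

*Step 2: little value is lost.* Let $W=V^*-V_q$, so that $\gamma PW(x_0)=\mathcal E(q)$. We have

$$
(W-\gamma\beta_qPW)(s)=\big(1-\beta_q(\pi^*(s)|s)\big)V^*(s)\ge0 .
$$

So (12) gives $\mathcal E(q)\le\sum_sk(s)+\operatorname{Dev}_q(W)$. Lemma 2 with $c=0$, and (14) with $\lambda=1/16$, give $\operatorname{Dev}_q(W)\le\frac12\mathcal E(q)+22\xi$. Take $q^\dagger=q$. ∎

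**Lemma 4 (Planning with one critic).** *Fix a critic $f$. Outside a further event of probability $\zeta/8$,*

$$
\mathcal E(q_f)\lesssim u_f+\sqrt{\delta_f\xi}+\xi .
$$

*Proof.* We use Theorems 4 and 10 of Maurer and Pontil (2009). Take $j\ge2$ i.i.d. variables in $[0,1]$ with variance $v$ and sample variance $\hat v$. Except with probability $5e^{-\iota}$, their sample mean has error at most $\sqrt{2\hat v\iota/j}+7\iota/(3(j-1))$, and $\sqrt{\hat v}\le\sqrt v+\sqrt{2\iota/(j-1)}$.

A union bound and (10) give, for all $x\in\mathcal K$,

$$
|\hat{\mathcal T}f-\mathcal Tf|(x)\le\hat b_f(x)\lesssim b_f(x)+\iota/n_x .
$$

Thus $\tilde f(x)$ is the projection of $f(x)$ onto an interval of length $2\hat b_f(x)$ that contains $\mathcal Tf(x)$. It follows that $|\tilde f-\mathcal Tf|\le\min\{|e_f|,2\hat b_f\}$. By (6), every $q\in\mathcal P$ satisfies

$$
\sum_{x\in\mathcal K}q(x)|\tilde f-\mathcal Tf|(x)\lesssim u_f+\xi . \tag{17}
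$$

Define $\Phi(q)=\langle q,r\rangle+\gamma\langle q,(P-\hat P)V_f\rangle$. The objective of (7) equals $\Phi(q)+\sum_{x\in\mathcal K}q(x)(\tilde f-\mathcal Tf)(x)$, up to a constant independent of $q$. Therefore (17) gives

$$
\Phi(q^\dagger)-\Phi(q_f)\lesssim u_f+\xi . \tag{18}
$$

For $q\in\mathcal P$, put $W=V_f-V_q$. By (13), $|\Phi(q)-G(q)|\le\operatorname{Dev}_q(W)$. Since $V_f\ge\beta_qf=\beta_q(r+\gamma PV_f-e_f)$, we have $W\ge\beta_q(\gamma PW-|e_f|)$. Moreover,

$$
\gamma PW(x_0)=\big(\mathbb E_\mu\mathcal Tf-J^*\big)+\mathcal E(q).
$$

Lemma 2 therefore gives $\Sigma_q(W)\le8\mathcal E(q)+96(\delta_f+\xi)$. Taking $\lambda=\frac1{16}\sqrt{\xi/(\delta_f+\xi)}$ in (14),

$$
|\Phi(q)-G(q)|\le\tfrac12\mathcal E(q)+22\sqrt{\xi(\delta_f+\xi)} .
$$

Apply this to $q^\dagger$ and $q_f$ in (18), and use $G(q^\dagger)-G(q_f)=\mathcal E(q_f)-\mathcal E(q^\dagger)$. We obtain

$$
\mathcal E(q_f)\le3\mathcal E(q^\dagger)+O\big(u_f+\sqrt{\delta_f\xi}+\xi\big).
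$$

Lemma 3 finishes the proof. ∎

The next lemma shows that the bias of the score (8) is of second order, although $q$ and $\hat V_q$ are computed from the same data.

**Lemma 5 (Second-order evaluation error).** *Every $q\in\mathcal P$ satisfies $\Sigma_q(V_q-\hat V_q)\lesssim\xi$.*

*Proof.* Write $v=\hat V_q$, $D=V_q-v$ and $z=(\hat P-P)v$. On $[0,1]^2$, define

$$
\Psi(a,b)=(a-b)^2\rho(b),\qquad \rho(b)=\frac1{1+b}+\frac1{2-b}.
$$

The function $\Psi$ is jointly convex, being a sum of quadratic-over-linear functions, and it vanishes on the diagonal. Also $\rho\le3/2$ and $|\rho'|\le1$. Put

$$
g(s)=\Psi(V_q(s),v(s)),\qquad \mathcal J=Pg-\Psi(PV_q,Pv),\qquad Y=\operatorname{Var}D+(PD)^2\operatorname{Var}v .
$$

*Step 1: three pointwise inequalities.* We claim that

$$
Y\le6\mathcal J,\qquad \operatorname{Var}g\le10Y,\qquad \Psi(PV_q,\hat Pv)-\Psi(PV_q,Pv)\le4|PD||z|+2z^2 . \tag{19}
$$

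Fix $x$. Let bars denote means under $P(\cdot|x)$, and let tildes denote centered variables. For any positive random variable $w$,

$$
\mathbb E[D^2/w]-\bar D^2/\bar w=\mathbb E\big[(\tilde D-\bar D\tilde w/\bar w)^2/w\big].
$$

Apply this with $w=1+v$ and with $w=2-v$, both of which lie in $[1,2]$. We get $\mathcal J\ge\frac12\mathbb E[X_1^2+X_2^2]$, where

$$
X_1=\tilde D-\frac{\bar D\tilde v}{1+\bar v},\qquad X_2=\tilde D+\frac{\bar D\tilde v}{2-\bar v}.
$$

The variable $\tilde D$ lies between $X_1$ and $X_2$, and $|\bar D\tilde v|\le|X_2-X_1|$. Hence $\tilde D^2+\bar D^2\tilde v^2\le3(X_1^2+X_2^2)$, which proves the first inequality.

The second follows from $|g-\bar D^2\rho(\bar v)|\le3|\tilde D|+|\bar D\tilde v|$. For the third, note that

$$
(\bar D-z)^2\rho(\bar v+z)-\bar D^2\rho(\bar v)\le\tfrac32\big(2|\bar D||z|+z^2\big)+\bar D^2|z|.
$$

*Step 2: summation along the flow.* The Bellman equations express $(V_q(s),v(s))$ as a convex combination of three kinds of points:

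- $(PV_q,\hat Pv)(s,a)$, with weights $\gamma\beta_q(a|s)$;
- $(Hr,Hr)(s,a)$, with weights $(1-\gamma)\beta_q(a|s)$;
- $(0,0)$, with the remaining weight.

Convexity gives $g\le\gamma\beta_q\Psi(PV_q,\hat Pv)$. By (11), $\langle q,\hat Pg\rangle\le\langle q,\Psi(PV_q,\hat Pv)\rangle$. Together with (19), this yields

$$
\tfrac16\langle q,Y\rangle\le\langle q,|(\hat P-P)g|\rangle+4\langle q,|PD||z|\rangle+2\langle q,z^2\rangle . \tag{20}
$$

We apply Lemma 1 three times, with the constant $\lambda=1/168$.

- For the function $g-1$ and the weight $\lambda$, it gives $\langle q,|(\hat P-P)g|\rangle\le10\lambda\langle q,Y\rangle+\xi/\lambda$.
- For the function $v$ and the weight $\lambda|PD|$, it gives $\langle q,|PD||z|\rangle\le\lambda\langle q,Y\rangle+\xi/\lambda$.
- For the function $v$ and the weight $|z|$, it gives $\langle q,z^2\rangle\le\frac14\langle q,z^2\rangle+\xi$.

So the right side of (20) is at most $\frac1{12}\langle q,Y\rangle+O(\xi)$. Hence $\Sigma_q(D)\le\langle q,Y\rangle\lesssim\xi$. ∎

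## B Proofs of the Propositions

We prove the main result first, then Proposition 1, and then the lower bound.

### B.1 Proof of Proposition 2

We may assume $\xi\le1$, since otherwise (9) is trivial. By (8) and (13),

$$
\hat G(q)-G(q)=\gamma\langle q,(\hat P'-P)\hat V_q\rangle+\gamma\langle q,(\hat P-P)(V_q-\hat V_q)\rangle . \tag{21}
$$

The second term is $O(\xi)$ by Lemma 5 and (14) with $\lambda=1$.

For the first term, Lemma 2 with $c=0$ gives $\Sigma_q(V_q)\lesssim1$. Lemma 5 then gives $\Sigma_q(\hat V_q)\lesssim1$. Also, (10) implies $q(x)\le3\kappa n_x'$. We bound the term in two ways.

*Using the size of $\mathcal F$.* Condition on the first batch and on the counts of the second. For $q=q_f$, the term is a sum of independent centered variables. Each is bounded by $3\kappa$, and their total variance is at most $3\kappa\Sigma_q(\hat V_q)\lesssim\kappa$. Let $L'=\log(8|\mathcal F|/\zeta)$. By Bernstein's inequality, with probability at least $1-\zeta/4$, the term is $O(\sqrt{\kappa L'}+\kappa L')$ for all $f$.

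*Using the number of states.* The weights $q/3$ are admissible for the second batch. Apply Lemma 1 to that batch with $\lambda=\sqrt\xi$. With probability at least $1-\zeta/8$, the term is $O(\sqrt\xi)$ for all $f$.

Since $\kappa L\le\xi\le1$, these bounds give

$$
|\hat G(q_f)-G(q_f)|\lesssim\sqrt{\kappa L}+\xi\qquad\text{for all }f\in\mathcal F .
$$

Let $f^\circ$ attain the minimum in (9). It does not depend on the data. The choice of $\hat f$, and Lemma 4 applied to $f^\circ$, yield

$$
J^*-J(\hat\pi)\le\mathcal E(q_{\hat f})\le\mathcal E(q_{f^\circ})+O\big(\sqrt{\kappa L}+\xi\big)\lesssim u_{f^\circ}+\sqrt{\delta_{f^\circ}\xi}+\xi+\sqrt{\kappa L}.
$$

The failure probabilities sum to at most $3\zeta/4$. Multiplying by $H$ restores the original units. Since $H\xi=4c_0\Lambda$, this gives (9). ∎

### B.2 Proof of Proposition 1

We return to the original units. Since $0\le Hd^\pi-\mu\le Hd^\pi$, identity (3) implies

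$$
\mathbb E_\mu\mathcal T^\pi f-J(\pi)=-\langle Hd^\pi-\mu,\mathcal T^\pi f-f\rangle\le H\|\mathcal T^\pi f-f\|_{d^\pi}. \tag{22}
$$

Taking $\pi=\pi_f$ and using (4) proves the first claim.

For the second claim, fix $s$ and put $Z_t=\eta^{-1}\log\mathbb E_{a\sim\pi^{(t)}}e^{\eta f^{(t)}(s,a)}$. Jensen's inequality and Hoeffding's lemma give

$$
0\le Z_t-f^{(t)}(s,\pi^{(t)})\le\eta H^2/8 .
$$

The sum $\sum_tZ_t$ telescopes to $\eta^{-1}\log\big(A^{-1}\sum_ae^{\eta T\bar f(s,a)}\big)$. This lies between $TV_{\bar f}(s)-\eta^{-1}\log A$ and $TV_{\bar f}(s)$. Therefore

$$
0\le V_{\bar f}(s)-\frac1T\sum_tf^{(t)}(s,\pi^{(t)})\le R:=\frac{H(\log A+1)}{\sqrt T}.
$$

It follows that $0\le\mathcal T\bar f-\frac1T\sum_t\mathcal T^{\pi^{(t)}}f^{(t)}\le R$. Because $\mathcal T^\pi$ is affine,

$$
\frac1T\sum_t\big\|\mathcal T^{\pi^{(t)}}f^{(t)}-f^{(t)}\big\|_{d^{\pi^{(t)}}}\le\bar\epsilon .
$$

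Now (4) gives $\|e_{\bar f}\|_C\le HR+HC\bar\epsilon$, and (22) gives $\mathbb E_\mu\mathcal T\bar f-J^*\le R+H\bar\epsilon$. Add the two bounds. ∎

### B.3 Proof of Proposition 3

It suffices to give, for each of the four summands, a family of instances whose loss is of the order of that summand truncated at $\sqrt{H\Lambda_0}$.

Each critic below is the optimal Q function of an MDP on the target's states. We take the source to be the disjoint union of these MDPs, let $\phi$ select a copy, and let $\psi$ be the identity. All the critics are then mapped from a single optimal source critic.

**A basic family.** This is a variant of the construction of Azar et al. (2013). There are $k\le M$ decision states with reward $1$, and an absorbing sink with reward $0$. The actions are $0,\dots,A-1$.

Each decision state $i$ has an independent uniform secret $\sigma_i\in\{1,\dots,A-1\}$. Action $a$ at $i$ leads to the sink with probability $p-\Delta\mathbf 1\{a=\sigma_i\}$, and otherwise stays at $i$. We require

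$$
p\le1/H,\qquad \Delta\le p/2,\qquad \Delta\le c_1\sqrt{pkA/n},\qquad c_1=1/40 . \tag{23}
$$

The distribution $\mu$ gives the sink mass $\varrho=Hp/A\le1/3$. Half of this is on action $0$, and the rest is spread evenly over the other actions. The remaining mass $1-\varrho$ is uniform on the decision pairs.

Let $\pi^*$ play $0$ at the sink. It occupies each decision state with mass at most $(1-\varrho)/k$, and the sink with mass at most $\varrho+Hp=(A+1)\varrho$. By (2), $C_{\pi^*}\le4AH$.

*Claim: under (23), every adaptive learner has expected sub-optimality $\gtrsim H^2\Delta$.*

Let $N_i$ be the number of steps taken at $i$, and let $N=\lfloor8n/k\rfloor$. Since $\sum_iN_i\le n$, we have $k^{-1}\sum_i\Pr(N_i>N)\le1/8$.

Fix $i$ and the other secrets. Abort the learner just before its $(N+1)$st step at $i$. Let $\mathbb P_a$ be the resulting law when $\sigma_i=a$, and let $\mathbb P_0$ be the law when $i$ has no special action. The divergence between Bernoulli$(p)$ and Bernoulli$(p-\Delta)$ is at most $4\Delta^2/p$. By the chain rule,

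$$
\frac1{A-1}\sum_{a\ge1}\mathrm{KL}(\mathbb P_0\|\mathbb P_a)\le\frac{4N\Delta^2}{p(A-1)}\le48c_1^2 .
$$

By Pinsker's inequality, the average total variation distance is at most $1/8$. Hence

$$
\frac1k\sum_i\mathbb E\,\hat\pi(\sigma_i|i)\le\frac1{A-1}+\frac18+\frac18\le\frac34 .
$$

A decision state with exit probability $y\le p$ has value $1/(1-\gamma+\gamma y)\ge H/2$. So

$$
V^*(i)-V^{\hat\pi}(i)\ge\tfrac18H^2\Delta\big(1-\hat\pi(\sigma_i|i)\big).
$$

The second state of a trajectory equals $i$ with probability at least $1/(3k)$. This proves the claim.

**The term $u$.** Take $k=M$, $p=1/H$ and $H^2\Delta=c_1\min\{u,\sqrt{H\Lambda_0}\}$. These choices satisfy (23). Let $f$ be the optimal Q function for $\Delta=0$.

Then $e_f\in[0,H\Delta]$ on the special pairs, and $e_f=0$ elsewhere. Since $f\le\mathcal Tf$, we have $\mathcal Tf\le Q^*$. So $u_f\le\delta_f\le H^2\Delta\le u$, and the claim gives the required loss.

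If $\pi_f$ breaks ties toward action $0$, then $\|e_f\|_{d^{\pi_f}}\le\Delta/A$. The loss is thus $\gtrsim HC\|e_f\|_{d^{\pi_f}}$, as stated after Proposition 3.

**The term $\sqrt{\delta\Lambda_0}$.** If $\delta<6\Lambda_0$, this term is dominated by the term $\Lambda_0$ treated below. Otherwise take $k=M$, $p=\delta/(6H^2)$ and $\Delta=c_1\sqrt{pMA/n}$, which satisfy (23). Let $f\equiv H$.

Then $b_f=0$, so $u_f=0$. The residual is $-1$ at the sink and zero elsewhere, so

$$
\delta_f\le C\varrho+(H-J^*)\le4H^2p+H(\varrho+Hp)\le\delta .
$$

The loss is $\gtrsim H^2\Delta=c_1\sqrt{\delta\Lambda_0/6}$.

**The term involving $L_0$.** Take $k=\min\{M,\lfloor L_0/\log A\rfloor\}$, $p=1/H$ and $\Delta=c_1\sqrt{pkA/n}$. Let the class consist of the optimal Q functions for all choices of the secrets. It has at most $e^{L_0}$ members, and the correct one has $\delta_f=0$. The loss is $\gtrsim\sqrt{H^3kA/n}$, as required.

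**The term $\Lambda_0$.** This needs a different family. It combines rarely seen states (Rajaraman et al., 2020), a search tree (Krishnamurthy et al., 2016), and actions that $Q^*$ cannot distinguish. Near-ties of this kind also underlie the lower bound of Liu et al. (2026).

The states are a hub, $M$ rare states, the nodes of depth $0,\dots,\ell-1$ of an $A$-ary tree, and two absorbing states called good and bad. That makes at most $3M+3$ states. The reward is $0$ at bad and $1$ everywhere else.

Put $p=MA/(100n)\le1/(100H)$. Draw independent uniform secrets $\sigma_1,\dots,\sigma_M\in\mathcal A$ and $\theta\in\mathcal A^\ell$. The transitions are as follows.

- From the hub, every action leads to a uniform rare state with probability $p$, and otherwise stays.
- From rare state $i$, the *safe* action $\sigma_i$ leads to good. Every other action is *unsafe* and leads to the root.
- From the root, $\ell$ actions lead to good if they spell $\theta$, and to bad otherwise.

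We have $Q^*=H$ at the hub and at all rare pairs. So $Q^*$ depends only on $\theta$, and it belongs to a fixed class of $A^\ell=MA\le e^{L_0}$ critics.

Let $\mu$ give mass $p/(MA)$ to each safe pair, $\varepsilon_0$ to each tree pair, and $\varepsilon_0/(MA)$ to each unsafe pair. Choose $\varepsilon_0>0$ so small that the last two kinds have total mass at most $1/(100n)$. Spread the remaining mass, which is at least $3/4$, evenly over the pairs at the hub, good and bad.

Let $\pi^*$ play the safe actions. The ratio $Hd^{\pi^*}/\mu$ is at most $4AH$ at the hub, good and bad. It is at most $1+AH$ at safe pairs, equal to $1$ at unsafe pairs, and at most $\ell+1$ in the tree. So $C_{\pi^*}\le4AH$.

We use an elementary fact. Suppose a secret is uniform on $K\ge3$ values and is probed only by $Z$ equality queries. Then a final guess is correct with probability at most

$$
\frac{\lfloor K/3\rfloor}K+\Pr\big(Z\ge\lfloor K/3\rfloor\big)\le\frac13+\frac{5\,\mathbb EZ}K .
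$$

Fix $i$. With probability at least $0.98$, no restart lands on a tree pair, an unsafe pair, or $(i,\sigma_i)$. Stop the experiment if one does; whether a given restart does so is independent of the secrets. Until then, the learner only makes equality queries to $\sigma_i$, and their expected number is at most $np/M=A/100$. Hence an action drawn from $\hat\pi(\cdot|i)$ is safe with probability at most $1/3+0.07$.

Similarly, with probability at least $0.99$, no restart lands on a tree pair or an unsafe pair. Until one does, each query to $\theta$ requires a visit to a rare state. The expected number of queries is at most $np(1+1/A)\le MA/50$. So a run of $\hat\pi$ from the root spells $\theta$ with probability at most $1/3+0.11$.

By a union bound, a run of $\hat\pi$ from $i$ ends in bad with probability at least $0.15$. Therefore

$$
\mathbb E\big[V^*(\text{hub})-V^{\hat\pi}(\text{hub})\big]\ge0.15\cdot\frac{\gamma p}{1-\gamma+\gamma p}\cdot\gamma^{\ell+1}H\gtrsim H^2p=\frac{\Lambda_0}{100},
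$$

where we used $\gamma^{\ell+1}\ge\gamma^{H+1}\ge1/8$. The second state of a trajectory is the hub with probability at least $1/5$, so the loss in $J$ is also $\gtrsim\Lambda_0$. ∎
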